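# Optimal Control of Static Elastoplasticity by Pre-Strains: A Planar Pontryagin Principle and Problems without Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stationarity is necessary for local optimality in the control of static elastoplasticity once a square integrable pre-strain is admitted as a second control. We examine the limits of this known result for quadratic tracking objectives and a constant scalar hardening modulus. In two dimensions, its conclusion can be sharpened to a pointwise Pontryagin principle. Its hypothesis, however, may be void. For every bounded planar Lipschitz domain and every homogeneous isotropic material, there is a bounded displacement target for which no local minimizer exists, provided that the objective weights the stress at least as heavily as the pre-strain. On smooth clamped domains, the same problem has a strongly stationary point. In two and three dimensions and for all positive weights, the tuples of state and control targets without a global minimizer are dense in $L^2$.

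**Mathematics Subject Classification (2020).** 49J40, 49J45, 49K20, 74C05.

**Keywords.** Static Elastoplasticity, Strong Stationarity, Pontryagin Principle, Non-Existence of Optimal Controls.

## 1. Introduction

The subject of this article is the optimal control of static elastoplasticity with linear kinematic hardening, a variational inequality (VI) of the second kind. If only loads are controlled, optimal controls exist by compactness [8]. To obtain strong stationarity conditions, Herzog, Meyer and Wachsmuth [9] enlarged the control space in the dual formulation. In the primal formulation, Christof [3, Corollary 6.1.13] and Christof, Meyer, Schweizer and Turek [4, Theorem 3.5] add a pre-strain in $L^2$ and show that every local minimizer is strongly stationary. Since this is equivalent to the non-negativity of all directional derivatives, it is regarded in [4] as the strongest stationarity concept. The existence of a local minimizer is taken as a hypothesis.

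Among the four examples in [4], this is the only one in which the control does not enter compactly. We show that this affects both the conclusion and the hypothesis. The cause is that plastic shear bands can be made arbitrarily fine at no cost in stress.

Related effects are known for controls in the coefficients of an elliptic operator. There, oscillations prevent the existence of global minimizers [12], and laminates lead to optimality conditions [11]. Pontryagin principles for elliptic VIs with controls of lower order are found in [2]. Our comparison argument combines laminates with a null Lagrangian, as in the relaxation of two-well problems [10, 6]. Adding a multiple of a complementarity term to the objective is the idea behind the sufficient conditions for the obstacle problem in [1, 5]. We localize it by De Giorgi's device of averaging over cut-off functions. To our knowledge, neither a Pontryagin principle nor a non-existence result has been proved for the present problem. Note that excluding all *local* minimizers requires more than knowledge of the infimum.

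In Section 2, we prove that, in the plane, an optimal pre-strain minimizes a non-convex Hamiltonian almost everywhere, whereas strong stationarity only makes it a stationary point. For coaxial fields, a bounded adjoint stress and sufficiently expensive loads, the new condition characterizes global optimality. We then derive a general non-existence criterion. Section 3 applies it to a single displacement target in the plane, to small smooth targets, and to perturbations of arbitrary targets. Global minimizers are excluded regardless of how heavily the pre-strain is penalized. The exclusion of local minimizers is limited to two dimensions and needs a condition on the weights.

**Notation**

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_A$ for the norm of $L^2(A)$. Matrices carry the Frobenius norm $|\cdot|$ and product "$:$". The trace-free part of a symmetric matrix $Z$ is $Z^D\in\mathbb R^{d\times d}_{\rm dev}$. We set $\xi\odot\eta:=\frac12(\xi\otimes\eta+\eta\otimes\xi)$ and call this matrix a *shear* if $\xi\perp\eta$. The shears form a closed cone. For $d=2$, this cone is all of $\mathbb R^{2\times2}_{\rm dev}$, because $e_1\otimes e_1-e_2\otimes e_2=(e_1+e_2)\odot(e_1-e_2)$ for every orthonormal basis. Finally, $\varepsilon(v)$ is the symmetric gradient and $B_R$ is the open ball of radius $R$ around the origin.

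## 2. Optimality and Non-Attainment in a General Framework

The displacement $u$ and the plastic strain $p$ are determined by the load $\ell$ and the pre-strain $\mathcal L$ through

$$\sigma=\mathbb C(\varepsilon(u)-p),\qquad(\sigma,\varepsilon(v))=(\ell,v)\quad\forall v\in\mathcal V,\tag{2.1}$$

$$\sigma^D+\mathcal L-kp\in\sigma_0\,\partial|\cdot|(p)\quad\text{a.e. in }\Omega.\tag{2.2}$$

This is the VI [4, (3.6)] with hardening tensor $k\,\mathrm{id}$. Its solution map is Lipschitz continuous [7]. We study

$$\left.\begin{aligned}\min\ &J:=\tfrac12\|u-u_d\|^2+\tfrac\beta2\|\sigma-\sigma_d\|^2+\tfrac\alpha2\|\ell-\ell_d\|^2+\tfrac\nu2\|\mathcal L-\mathcal L_d\|^2\\ \text{s.t. }&y=(u,p,\ell,\mathcal L)\in\mathcal V\times\mathcal P\times L^2(\Omega;\mathbb R^d)\times\mathcal P\text{ satisfies (2.1), (2.2)}.\end{aligned}\right\}\tag{P}$$

As in [4], local optimality refers to the $L^2$-norm of the controls.

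**Assumption 2.1 (Standing Assumptions).**

- $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, and $\Gamma_D\subset\partial\Omega$ has positive measure.
- $\mathcal V:=\{v\in H^1(\Omega;\mathbb R^d):v=0\text{ on }\Gamma_D\}$ and $\mathcal P:=L^2(\Omega;\mathbb R^{d\times d}_{\rm dev})$.
- $\mathbb C$ is a bounded measurable field of symmetric, uniformly coercive operators on $\mathbb R^{d\times d}_{\rm sym}$.
- $k,\sigma_0,\alpha,\nu>0$ and $\beta\ge0$ are constants.
- The targets $u_d,\sigma_d,\ell_d,\mathcal L_d$ are square integrable, with $\sigma_d$ symmetric and $\mathcal L_d\in\mathcal P$.

Let $\mathcal Y$ be the linear space of all $y$ that satisfy (2.1), but not necessarily (2.2). For $y\in\mathcal Y$, put

$$X:=\sigma^D+\mathcal L,\qquad\Lambda:=\mathcal L-\mathcal L_d,\qquad S:=X-\Lambda,$$

$$\|y\|_J^2:=\|u\|^2+\beta\|\sigma\|^2+\alpha\|\ell\|^2+\nu\|\mathcal L\|^2.$$

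Bars, stars and the prefix $\delta$ are passed on from $y$ to these fields. By Korn's inequality, $y\mapsto(\ell,p,X)$ is an isomorphism of $\mathcal Y$ onto $L^2\times\mathcal P\times\mathcal P$. An element of $\mathcal Y$ is feasible if and only if $p=P(X)$ a.e., where

$$P(Z):=k^{-1}(|Z|-\sigma_0)_+\,Z/|Z|.$$

The map $kP$ is non-expansive, and $Z-kP(Z)$ is the projection of $Z$ onto the ball of radius $\sigma_0$. For $\delta y\in\mathcal Y$ and $M:=\delta\mathcal L-2k\,\delta p$, the definitions give

$$\tfrac12|\delta\mathcal L|^2=\tfrac12|M|^2+2k(\delta X-k\,\delta p):\delta p-2k\,\delta\sigma:\delta p,\tag{2.3}$$

$$-\delta\sigma:\delta p=\delta\sigma:\mathbb C^{-1}\delta\sigma-\delta\sigma:\varepsilon(\delta u),\qquad(\delta\sigma,\varepsilon(\delta u))=(\delta\ell,\delta u).\tag{2.4}$$

**Definition 2.2.** An element $y\in\mathcal Y$ has the *adjoint stress* $\tau$ if $\ell-\ell_d\in\mathcal V$ and

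$$\tau=\mathbb C\big(\nu\Lambda-\alpha\varepsilon(\ell-\ell_d)-\beta(\sigma-\sigma_d)\big),\qquad(\tau,\varepsilon(v))=(u-u_d,v)\quad\forall v\in\mathcal V.\tag{2.5}$$

**Lemma 2.3.** *Every local minimizer of* (P) *has an adjoint stress. If $y\in\mathcal Y$ has the adjoint stress $\tau$, then*

$$J(y+\delta y)-J(y)=\tfrac12\|\delta y\|_J^2+(\tau,\delta p)+\nu(\Lambda,\delta X)\quad\forall\delta y\in\mathcal Y.\tag{2.6}$$

*Proof.* Let $y$ be locally optimal. Choose $w\in\mathcal V$ such that $\tau:=\mathbb C(\varepsilon(w)+\nu\Lambda-\beta(\sigma-\sigma_d))$ solves the second equation in (2.5). If $(\delta\ell,\delta p,\delta X)=(f,0,0)$, then $y+t\,\delta y$ is feasible for all $t\in\mathbb R$. Hence
$$0=J'(y)\delta y=(\varepsilon(w),\delta\sigma)+\alpha(\ell-\ell_d,f)=(w+\alpha(\ell-\ell_d),f).$$
Since $f\in L^2$ is arbitrary, (2.5) follows.

For (2.6), insert $(u-u_d,\delta u)=(\tau,\delta p+\mathbb C^{-1}\delta\sigma)$ and $(\ell-\ell_d,\delta\ell)=(\varepsilon(\ell-\ell_d),\delta\sigma)$ into $J'(y)\delta y$. $\square$

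The next lemma approximates certain infeasible points by shear bands.

**Lemma 2.4.** *Let $y\in\mathcal Y$, $X_0,X_1\in\mathcal P$ and $\theta\in L^\infty(\Omega;[0,1])$ satisfy*

$$X=(1-\theta)X_0+\theta X_1,\qquad p=(1-\theta)P(X_0)+\theta P(X_1),\tag{2.7}$$

*and let $a:=P(X_1)-P(X_0)$ be a shear a.e. Put $g:=\frac\nu2\theta(1-\theta)|X_1-X_0|^2$. Then there are feasible points $y^j$ with load $\ell$ such that*
$$\tfrac\nu2\|\mathcal L^j-\mathcal L\|^2\to\int_\Omega g,\qquad J(y^j)\to J(y)+\int_\Omega g.$$

*Proof.* Take $\chi_j$ and $v_j$ from Lemma A.1. Define $y^j$ by $\ell^j:=\ell$, $X^j:=X_0+\chi_j(X_1-X_0)$ and $p^j:=P(X^j)$. Then $p^j-p=(\chi_j-\theta)a=\varepsilon(v_j)+o(1)$ in $L^2$. Testing (2.1) for $y^j-y$ with $u^j-u-v_j$ shows that this function tends to zero in $\mathcal V$. Thus $u^j\to u$ and $\sigma^j\to\sigma$ in $L^2$, and
$$\mathcal L^j-\mathcal L=(\chi_j-\theta)(X_1-X_0)+o(1).$$
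The claim follows because $\chi_j-\theta\rightharpoonup^*0$ and $(\chi_j-\theta)^2\rightharpoonup^*\theta(1-\theta)$. $\square$

**Theorem 2.5 (Pontryagin Principle).** *Let $d=2$, and let $\bar y$ be a local minimizer of* (P) *with adjoint stress $\bar\tau$. Define*
$$\mathcal H(x,Z):=\bar\tau(x):P(Z)+\tfrac\nu2|Z-\bar S(x)|^2.$$
*Then, for a.e. $x\in\Omega$,*

$$\mathcal H(x,\bar X(x))\le\mathcal H(x,Z)\qquad\forall Z\in\mathbb R^{2\times2}_{\rm dev}.\tag{2.8}$$

*Proof.* Note that

$$\mathcal H(\cdot,Z)-\mathcal H(\cdot,\bar X)=\bar\tau:(P(Z)-\bar p)+\nu\bar\Lambda:(Z-\bar X)+\tfrac\nu2|Z-\bar X|^2.\tag{2.9}$$

Given $X_1\in\mathcal P$, define $\delta y$ by $(\delta\ell,\delta p,\delta X):=(0,P(X_1)-\bar p,X_1-\bar X)$. Lemma 2.4 applies to $\bar y+t\,\delta y$ with $X_0=\bar X$ and $\theta=t\in(0,1)$. For large $j$, the resulting controls have distance $O(\sqrt t)$ from the optimal ones. For small $t$, local optimality therefore gives
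$$J(\bar y+t\,\delta y)+\tfrac\nu2t(1-t)\|\delta X\|^2\ge J(\bar y).$$
Use (2.6), divide by $t$ and let $t\searrow0$. By (2.9), we obtain $\int_\Omega\mathcal H(\cdot,X_1)-\mathcal H(\cdot,\bar X)\ge0$.

Now take $X_1=Z$ on an arbitrary measurable set and $X_1=\bar X$ elsewhere, and let $Z$ run through a countable dense set. $\square$

*Remark 2.6.* Put $w:=-\alpha(\bar\ell-\ell_d)$ and $r:=-\nu\bar\Lambda$. After elimination of the multiplier, the strong stationarity system [4, (3.8)] consists of (2.5) and

$$\begin{cases}r=0&\text{where }|\bar X|<\sigma_0,\\ r\in[0,\infty)\bar X\ \text{ and }\ (\bar\tau^D-kr):\bar X\ge0&\text{where }|\bar X|=\sigma_0,\\ r=P'(\bar X)\bar\tau^D&\text{where }|\bar X|>\sigma_0.\end{cases}\tag{2.10}$$

These relations say precisely that all directional derivatives of $\mathcal H(x,\cdot)$ at $\bar X(x)$ are non-negative. Thus (2.5) and (2.8) imply strong stationarity. Theorem 3.1 shows that the converse fails.

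In the following situation, no further strengthening of (2.8) is possible.

**Proposition 2.7.** *Let $d=2$ and $\alpha\ge4k^2\nu^2$. Let $\bar y$ be feasible with an adjoint stress satisfying $|\bar\tau^D|\le4k\nu\sigma_0$. Suppose that, at a.e. point, $\bar X$, $\bar\Lambda$ and $\bar\tau^D$ are multiples of one unit matrix $m$. Then* (2.8)*, local optimality and global optimality of $\bar y$ are equivalent.*

*Proof.* We only have to show that (2.8) implies global optimality. Fix $x$. Given $Z$, write $p:=P(Z)$, $q:=Z-kp$ and $\bar q:=\bar X-k\bar p$, and put
$$\mu:=\bar\tau^D+k\nu\bar\Lambda,\qquad\zeta:=\bar q-\mu/(2k\nu),\qquad\pi:=2k\bar p-\bar\Lambda.$$
Since $\mu:\bar p=0$ by (2.10),
$$\begin{aligned}W(Z)&:=\bar\tau:(p-\bar p)+\nu\bar\Lambda:(Z-\bar X)+2k\nu(q-\bar q):(p-\bar p)\\&=2k\nu(\sigma_0|p|-\zeta:p)+\nu\pi:(\bar q-q).\end{aligned}$$
If $q-\bar q=k(p-\bar p)$, then $W(Z)$ equals (2.9) and is non-negative. We deduce that $|\zeta|\le\sigma_0$ and $\pi:\bar q=\sigma_0|\pi|$:

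- If $|\bar X|<\sigma_0$, then $\pi=0$, and the choices $Z=\pm2\sigma_0m-\bar q$ give $|\zeta|\le\sigma_0$.
- If $|\bar X|=\sigma_0$, say $\bar X=\sigma_0m$, then (2.10) and the bound on $\bar\tau^D$ give $\pi:m\ge0$ and $0\le\mu:m\le4k\nu\sigma_0$.
- If $\bar p\ne0$, then $\mu=0$, and it remains to show $\pi:\bar p\ge0$. For $k|\bar p|\le2\sigma_0$, take $Z=\bar q-k\bar p$. Otherwise use $|\bar\Lambda|=|\bar\tau^D|/(k\nu)\le4\sigma_0$.

Hence $W(Z)\ge0$ for all $Z$. For feasible $y=\bar y+\delta y$, the identities (2.6), (2.3) and (2.4) now yield
$$J(y)-J(\bar y)\ge\tfrac12\|\delta u\|^2+\tfrac\alpha2\|\delta\ell\|^2-2k\nu(\delta\ell,\delta u)\ge0.\qquad\square$$

We turn to non-existence. The plan is to compare every feasible point with a mixture of an elastic and a plastic phase, located in a small ball.

**Assumption 2.8 (Two-Phase Point).** Let $n_1$ be a measurable field of shears with $|n_1|\in\{0,1\}$ that vanishes outside $B_1$. Suppose that, for every $L\ge1$, there is $C_L$ with

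$$\|v\|_{B_L}\le C_L\|\varepsilon(v)-(\varepsilon(v):n_1)n_1\|_{B_L}\qquad\forall v\in H_0^1(B_L;\mathbb R^d).\tag{2.11}$$

Let $B_R\subset\Omega$, $n(x):=n_1(x/R)$ and $QZ:=Z-(Z:n)n$. Let $y^*\in\mathcal Y$ have an adjoint stress $\tau^*$, and put $\zeta:=S^*-\tau^{*D}/(2k\nu)$. We require:

- In $\Omega\setminus B_R$, it holds $p^*=P(X^*)$.
- In $B_R$, the fields $p^*,S^*,\zeta$ are pointwise multiples of $n$, and
$$\Lambda^*=2kp^*,\qquad\zeta\in\sigma_0\,\partial|\cdot|(p^*),\qquad|S^*|+k|p^*|<\sigma_0.$$
- The set $U:=\{x\in B_R:p^*(x)\ne0\}$ has positive measure.

The point $y^*$ is infeasible, since $|X^*-kp^*|=|S^*+kp^*|<\sigma_0$ on $U$. On this set, $\zeta-S^*$ is a positive multiple of $p^*$ of length greater than $k|p^*|$. There we put
$$\theta:=\frac{k|p^*|}{|\zeta-S^*|},\qquad X_0:=S^*,\qquad X_1:=2\zeta-S^*,$$
so that $P(X_0)=0$ and $P(X_1)=(\zeta-S^*)/k$. Elsewhere, we put $\theta:=0$ and $X_0:=X_1:=X^*$. Then $y^*$ satisfies the hypotheses of Lemma 2.4, with
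$$g=2k\nu\big((\zeta-S^*):p^*-k|p^*|^2\big)\ \text{ in }B_R,\qquad g=0\ \text{ elsewhere}.$$
Consequently,

$$\inf(\mathrm P)\le J^*:=J(y^*)+\int_\Omega g.\tag{2.12}$$

For a feasible $y$, write $\delta y:=y-y^*$ and define
$$\Theta:=\begin{cases}\sigma_0|p|-\zeta:p&\text{in }B_R,\\(\delta X-k\,\delta p):\delta p&\text{in }\Omega\setminus B_R,\end{cases}$$
$$e:=|M|^2+\Theta+|\delta\sigma|^2,\qquad\mathcal E:=\|\delta u\|^2+\|\delta\ell\|^2+\int_\Omega e.$$
We have $\Theta\ge0$, by $|\zeta|\le\sigma_0$ in $B_R$ and by monotonicity of the subdifferential outside. Moreover, $\mathcal E>0$, since $\mathcal E=0$ would force $y=y^*$.

From now on, $c,C>0$ denote constants that do not depend on $R$, the targets, $y^*$ or $y$.

**Lemma 2.9.** *Under Assumption 2.8, every feasible $y$ satisfies*

$$\begin{aligned}J(y)-J^*={}&\tfrac12\|\delta u\|^2+\tfrac\alpha2\|\delta\ell\|^2+\tfrac\beta2\|\delta\sigma\|^2+\int_\Omega\Phi\\&+\int_{\Omega\setminus B_R}\big(\tau^*:\delta p+\nu\Lambda^*:\delta X\big),\end{aligned}\tag{2.13}$$

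*where $\Phi:=\nu\big(\tfrac12|M|^2+2k\Theta-2k\,\delta\sigma:\delta p\big)$. Outside $B_R$, it holds $\Phi=\frac\nu2|\delta\mathcal L|^2$. Furthermore,*

$$|Q\varepsilon(\delta u)|^2\le Ce\ \text{ in }\Omega,\qquad|\delta\mathcal L|^2\le Ce\ \text{ in }\Omega\setminus B_R.\tag{2.14}$$

*Proof.* The formula for $\Phi$ outside $B_R$ is (2.3). In $B_R$, we insert $\Lambda^*=2kp^*$, $\tau^{*D}=2k\nu(S^*-\zeta)$ and the formula for $g$:
$$\begin{aligned}\tfrac\nu2|\delta\mathcal L|^2+\tau^*:\delta p+\nu\Lambda^*:\delta X-g&=\nu\big(\tfrac12|\Lambda|^2+2k(S^*-\zeta):p+2kp^*:\delta\sigma\big)\\&=\nu\big(\tfrac12|\Lambda|^2+2k(S-\zeta):p-2k\,\delta\sigma:\delta p\big).\end{aligned}$$
This equals $\Phi$, because $S:p=\sigma_0|p|+k|p|^2-\Lambda:p$ and $M=\Lambda-2kp$. Now (2.13) follows from (2.6).

For (2.14), we claim that
$$k^2|Q\,\delta p|^2\le|M+\delta\sigma^D|^2+4k\Theta.$$
Observe that $M+\delta\sigma^D=\delta X-2k\,\delta p$. Outside $B_R$, the right-hand side thus equals $|\delta X|^2\ge k^2|\delta p|^2$. In $B_R$, we have $Qp^*=QX^*=0$ and may assume $p\ne0$. Then
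$$Q(M+\delta\sigma^D)=\Big(\frac{\sigma_0}{|p|}-k\Big)Qp,\qquad\Theta\ge\sigma_0(|p|-|p:n|)\ge\frac{\sigma_0|Qp|^2}{2|p|},$$
and the claim follows. It implies (2.14), since $\varepsilon(\delta u)=\delta p+\mathbb C^{-1}\delta\sigma$, $\delta\mathcal L=M+2k\,\delta p$, and $Q=\mathrm{id}$ outside $B_R$. $\square$

By (2.4), the indefinite part of $\int\Phi$ is $-2k\nu(\delta\ell,\delta u)$. To absorb it for arbitrary weights, we localize. Let $N\in\mathbb N$ with $B_{2^NR}\subset\Omega$. For $0\le j<N$ and $\lambda\in(0,1]$, set
$$A_j:=B_{2^{j+1}R}\setminus B_{2^jR},\qquad\varphi_j(x):=\min\Big\{1,\Big(2-\frac{|x|}{2^jR}\Big)_+\Big\},$$
$$\varphi:=\frac1N\sum_{j=0}^{N-1}\varphi_j,\qquad\psi_\lambda:=\lambda+(1-\lambda)\varphi.$$
Constants that may depend on $N$ are denoted by $C_N$.

**Lemma 2.10.** *Let Assumption 2.8 hold, and let $\lambda\in(0,1]$ and $c_0>0$. There is $c_1>0$, independent of $N$, $R$, the targets, $y^*$ and the feasible point $y$, with the following property. If $F\in L^1(\Omega)$ satisfies*

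$$F\ge0\ \text{ in }\Omega\setminus B_R,\qquad F\ge c_0e-2k\nu\,\delta\sigma:\varepsilon(\delta u)\ \text{ in }\Omega,\tag{2.15}$$

*then*
$$\tfrac\lambda2\big(\|\delta u\|^2+\alpha\|\delta\ell\|^2\big)+\int_\Omega\psi_\lambda F\ge\Big(c_1-\frac CN-C_NR\Big)\mathcal E.$$

*Proof.* Put $s:=\lambda\min\{1,\sqrt\alpha/(4k\nu)\}$. Since $\varphi=1$ on $B_R$, we have $(\psi_\lambda-\psi_s)F\ge0$. Therefore
$$\int_\Omega\psi_\lambda F\ge sc_0\int_\Omega e-2k\nu s\,|(\delta\ell,\delta u)|-2k\nu\,|(\varphi\,\delta\sigma,\varepsilon(\delta u))|.$$
The choice of $s$ gives $2k\nu s|(\delta\ell,\delta u)|\le\frac\lambda4(\|\delta u\|^2+\alpha\|\delta\ell\|^2)$. By Lemma A.2 and (2.14),
$$|(\varphi_j\delta\sigma,\varepsilon(\delta u))|\le C\int_{A_j}e+C_NR\,\mathcal E.$$
The sets $A_j$ are disjoint, so averaging over $j$ finishes the proof. $\square$

**Theorem 2.11 (Non-Existence).** *Let $0\in\Omega$ and fix $n_1$. There is $R_0>0$, independent of the targets, with the following property. If Assumption 2.8 holds with $R\le R_0$, and $\tau^*$ and $\Lambda^*$ vanish outside $B_R$, then:*

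1. *The infimum of* (P) *equals $J^*$ and is not attained.*
2. *If $d=2$ and $\beta\ge\nu$, then* (P) *has no local minimizer.*

*Proof.* 1. By (2.4) and Lemma 2.9, $F=\Phi$ satisfies (2.15) with a constant $c_0$ that depends only on $\mathbb C$, $k$ and $\nu$. Apply Lemma 2.10 with $\lambda=1$. Choose first $N$ and then $R_0$ such that $C/N+C_NR_0<c_1$ and $B_{2^NR_0}\subset\Omega$. Then (2.13) gives $J(y)>J^*$ for every feasible $y$. Together with (2.12), this proves the claim.

2. Suppose that $\bar y$ is a local minimizer, and let $\delta y:=\bar y-y^*$. By Theorem 2.5, the expression (2.9) is non-negative for $Z=X_0$ and $Z=X_1$. Average these two inequalities with the weights $1-\theta$ and $\theta$. By (2.7), this gives
$$-\bar\tau:\delta p-\nu\bar\Lambda:\delta X+\tfrac\nu2|\delta X|^2+g\ge0.$$
The expansion (2.6) at $\bar y$ therefore yields
$$J^*-J(\bar y)\ge\tfrac12\|\delta y\|_J^2-\tfrac\nu2\|\delta X\|^2.$$
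Adding (2.13), we arrive at

$$0\ge\tfrac12\|\delta u\|^2+\tfrac\alpha2\|\delta\ell\|^2+\int_\Omega\Psi,\tag{2.16}$$

where $2\Psi:=\Phi+\beta|\delta\sigma|^2+\tfrac\nu2\big(|\delta\mathcal L|^2-|\delta X|^2\big)$. Outside $B_R$,
$$2\Psi=\tfrac\nu2|\delta\mathcal L-\delta\sigma^D|^2+\beta|\delta\sigma|^2-\nu|\delta\sigma^D|^2\ge0.$$
In all of $\Omega$, substituting $\delta X=\delta\mathcal L+\delta\sigma^D$ and $\delta\mathcal L=M+2k\,\delta p$ gives

$$2\Psi=\tfrac\nu2|M-\delta\sigma^D|^2+2k\nu\Theta+\beta|\delta\sigma|^2-\nu|\delta\sigma^D|^2-4k\nu\,\delta\sigma:\delta p.\tag{2.17}$$

By (2.4) and $\beta\ge\nu$, the function $F=\Psi$ thus satisfies (2.15), again with $c_0$ depending only on $\mathbb C$, $k$ and $\nu$. For large $N$ and small $R_0$, Lemma 2.10 with $\lambda=1$ makes the right-hand side of (2.16) positive. This is a contradiction. $\square$

## 3. Application to Concrete Settings

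In the first two subsections, the material is homogeneous and isotropic, that is,
$$\mathbb CZ=K(\operatorname{tr}Z)I+2GZ^D\qquad\text{with }K,G>0.$$
After a translation, we may assume $0\in\Omega$.

### 3.1. A Displacement Target in the Plane

**Theorem 3.1.** *Let $d=2$, let the material be homogeneous and isotropic, and let $\sigma_d$, $\ell_d$ and $\mathcal L_d$ vanish. For all $\alpha,\nu>0$ and $\beta\ge0$, there is a compactly supported $u_d\in L^\infty(\Omega;\mathbb R^2)$ such that:*

1. (P) *has no global minimizer.*
2. *If $\beta\ge\nu$, then* (P) *has no local minimizer.*
3. *If $\partial\Omega$ is smooth and $\Gamma_D=\partial\Omega$, then* (P) *has a strongly stationary point.*

*Proof. Step 1: The inequality (2.11).* Let $n_1(x):=\sqrt2\,(x\otimes x/|x|^2-I/2)$ for $\frac12<|x|<1$, and $n_1:=0$ elsewhere. In polar coordinates $(\rho,\phi)$, every $v\in C_c^\infty(B_L;\mathbb R^2)$ satisfies
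$$v_\rho\operatorname{div}v+2v_\phi\varepsilon_{\rho\phi}(v)=\tfrac12\partial_\rho|v|^2+\rho^{-1}\big(v_\rho^2-v_\phi^2+\partial_\phi(v_\rho v_\phi)\big).$$
Multiplying by $\rho^2$ and integrating, we find
$$\int\rho\big(\tfrac12v_\rho^2+\tfrac52v_\phi^2\big)\,dx=-\int\rho^2\big(v_\rho\operatorname{div}v+2v_\phi\varepsilon_{\rho\phi}(v)\big)\,dx.$$
Both $\operatorname{div}v$ and $\varepsilon_{\rho\phi}(v)$ are components of $\varepsilon(v)$ orthogonal to $n_1$. Thus the right-hand side of (2.11) controls $\|\rho^{1/2}v\|_{B_L}$. It also controls $\|\varepsilon(v)\|_{B_{1/2}}$, and Korn's inequality on $B_{1/2}$ gives (2.11).

*Step 2: The two-phase point.* Call a vector field *radial* if it has the form $v=h(|x|)x$. For such a field,
$$\varepsilon(v)^D=|x|h'(|x|)\Big(\frac{x\otimes x}{|x|^2}-\frac I2\Big),\qquad2\operatorname{div}\varepsilon(v)^D=\Delta v=\nabla\operatorname{div}v,$$
and $\Delta v$ is radial as well. Fix a smooth radial field $b_1\ne0$ with compact support in $B_1\setminus\overline{B_{1/2}}$. Then $\varepsilon(\Delta b_1)^D\not\equiv0$. Put
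$$\gamma_1:=\frac{2G}{K+G}\Big(1+\frac{G\beta}{k\nu}\Big),\qquad\gamma_2:=\frac{G\alpha}{k\nu},\qquad\gamma_3:=2G+K\gamma_1,$$
$$b(x):=aR^3b_1(x/R),\qquad Y:=\gamma_1\varepsilon(b)^D-\gamma_2\varepsilon(\Delta b)^D.$$
For small $R$, we choose $a>0$ such that $\max|Y|=\sigma_0+R$. This number stays bounded as $R\searrow0$. Define
$$p^*:=\gamma_3^{-1}(|Y|-\sigma_0)_+\,Y/|Y|.$$
This field is Lipschitz continuous and not identically zero. It is a multiple of $n$ by a function of $|x|$, so there is a radial $v\in W^{2,\infty}$ with support in $B_R$ and $\varepsilon(v)^D=p^*$. Set
$$u^*:=\frac{b+Gv}{K+G},\qquad\ell^*:=-\Delta b,\qquad\mathcal L^*:=2kp^*.$$
Then $\operatorname{div}\sigma^*=K\Delta u^*+G\Delta(u^*-v)=-\ell^*$, so $y^*\in\mathcal Y$.

Define $\tau^*$ by the first equation in (2.5). It is Lipschitz continuous, supported in $B_R$, and bounded uniformly in $R$. The second equation in (2.5) holds for
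$$u_d:=u^*+\operatorname{div}\tau^*.$$
Inserting the definitions, we obtain
$$S^*=\frac{2G}{K+G}\big(\varepsilon(b)^D-Kp^*\big),\qquad\zeta=Y-\gamma_3p^*\in\sigma_0\,\partial|\cdot|(p^*).$$
Since $|S^*|+k|p^*|=O(R)$, Assumption 2.8 holds for small $R$. Theorem 2.11 gives the first two assertions.

*Step 3: A strongly stationary point.* Let $y_e$ minimize $J$ over $\{y\in\mathcal Y:p=0,\ \mathcal L=0\}$. Varying the load as in Lemma 2.3 shows that $y_e$ has an adjoint stress. From $J(y_e)\le J(0)$, we get $\frac\alpha2\|\ell_e\|^2\le(u_d,u_e)$, and hence $\|\ell_e\|\le C\|u_d\|_{\mathcal V^*}$. Then (2.5) yields
$$\|\ell_e\|_{H^1}\le C\|u_d\|_{\mathcal V^*}\le C(\|u^*\|+\|\tau^*\|)=O(R).$$
By $W^{2,4}$-regularity for the Lamé system and the Sobolev embeddings, $\|\sigma_e\|_{L^\infty}<\sigma_0$ for small $R$. Thus $y_e$ is feasible and satisfies (2.10) with $r=0$. $\square$

*Remark 3.2.* The second assertion also holds if $\alpha>4k^2\nu^2$ and $\beta+2k\nu/G>\nu$. In this case, (2.17) and (2.4) show directly that the right-hand side of (2.16) is at least $c\,\mathcal E$. In particular, pure displacement tracking ($\beta=0$) is covered if $\alpha>4k^2\nu^2$ and $2k>G$.

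### 3.2. Small Smooth Targets

From now on, let $n_1:=\sqrt2\,e_1\odot e_2$ in $B_1$. The right-hand side of (2.11) then controls $\partial_iv_i$ for each $i$, so (2.11) follows from Poincaré's inequality along the coordinate axes.

Since points have zero capacity for $d\ge2$, we can choose $f\in C_c^\infty(B_R;[0,1])$ with $\|f\|_{H^1}\le R$ and $f=1$ on some ball $B'$.

**Theorem 3.3.** *Let $d\in\{2,3\}$ and $\beta>0$, let the material be homogeneous and isotropic, and let $\ell_d$ and $\mathcal L_d$ vanish. There are targets $u_d,\sigma_d$ of class $C_c^\infty(\Omega)$ with arbitrarily small $L^2$-norm for which* (P) *has no global minimizer. If $d=2$ and $\beta\ge\nu$, it has no local minimizer either.*

*Proof.* Let $0\le\gamma\in C_c^\infty(B')$ be non-zero and small in $C^2$. Put
$$u^*:=0,\qquad p^*:=\gamma n,\qquad\sigma^*=-2Gp^*,\qquad\ell^*:=-\operatorname{div}\sigma^*,$$
$$\mathcal L^*:=2kp^*,\qquad\tau^*:=2k\nu(\sigma^*-\sigma_0fn).$$
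Solving (2.5) for $u_d$ and $\sigma_d$ gives smooth targets with norm $O(R+\|\gamma\|_{C^2})$. Since $\zeta=\sigma_0fn$, Theorem 2.11 applies for small $R$. $\square$

### 3.3. Perturbations of Arbitrary Targets

We return to a general elasticity tensor and show that the defect can be inserted into any given problem.

**Theorem 3.4.** *Let $d\in\{2,3\}$ and $\alpha,\beta,\nu>0$. The tuples $(u_d,\sigma_d,\ell_d,\mathcal L_d)$ for which* (P) *has no global minimizer are dense in $L^2$. If $d=2$ and $\beta\ge\nu$, then every tuple with $\min(\mathrm P)=0$ is a limit of tuples for which* (P) *has no local minimizer.*

*Proof.* We may start from targets with a global minimizer $\bar y$. Let $\bar\tau$ be its adjoint stress. After a translation, $0\in\Omega$ is a Lebesgue point of $|\bar\tau|^2$. We will choose $\lambda\in(0,1)$, $N$ and $R$, in this order.

*Step 1: The new targets.* Define $y^*\in\mathcal Y$ by $\ell^*:=\bar\ell$ and
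$$(p^*,X^*):=(\bar p,\bar X)\ \text{ in }\Omega\setminus B_R,\qquad p^*:=\frac{\sigma_0}{2k}\mathbf 1_{B'}\,n,\quad X^*:=2kp^*\ \text{ in }B_R.$$
Put
$$\tau^*:=(1-\psi_\lambda)\bar\tau-2k\nu\sigma_0fn,\qquad\Lambda^*:=(1-\psi_\lambda)\bar\Lambda+2k\mathbf 1_{B_R}\,p^*.$$
We keep $\ell_d$ and set
$$\mathcal L_d^*:=\mathcal L^*-\Lambda^*,\qquad u_d^*:=u^*-(1-\psi_\lambda)(\bar u-u_d)-\bar\tau\nabla\psi_\lambda-2k\nu\sigma_0\,n\nabla f.$$
Testing the equation for $\bar\tau$ with $(1-\psi_\lambda)v$ shows that $\tau^*$ satisfies the second equation in (2.5) for the new targets. We define $\sigma_d^*$ by the first equation. In $B_R$, we have $S^*=0$ and $\zeta=\sigma_0fn$, so Assumption 2.8 holds.

The choice of the origin gives
$$\|\bar\tau\nabla\varphi\|^2\le N^{-2}\sum_j(2^jR)^{-2}\|\bar\tau\|_{A_j}^2=O(1/N),$$
uniformly in $R$. Moreover, as $R\searrow0$, we have $y^*\to\bar y$ and $(\tau^*,\Lambda^*)\to(1-\lambda)(\bar\tau,\bar\Lambda)$ in $L^2$. The new targets therefore differ from the old ones by $O(\lambda+N^{-1/2})+o(1)$.

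If $J(\bar y)=0$, then $\bar\tau$ and $\bar\Lambda$ vanish, and Theorem 2.11 gives the last assertion.

*Step 2: The exterior term.* Let $y$ be feasible and $\delta y:=y-y^*$. For the new targets, the last integral in (2.13) equals
$$(1-\lambda)\int_\Omega(1-\varphi)\,\omega,\qquad\omega:=\bar\tau:\delta p+\nu\bar\Lambda:\delta X.$$
Fix $j<N$ and $t\in(0,1)$, and let $\chi$ be the characteristic function of $\{\varphi_j<t\}$. Define $\hat y\in\mathcal Y$ by
$$(\hat\ell,\hat p,\hat X):=(\delta\ell,\ \chi\,\delta p,\ \chi\,\delta X).$$
Since $\chi=0$ on $B_R$, the point $\bar y+\hat y$ is feasible. The optimality of $\bar y$ for the old targets and (2.6) give

$$\int_\Omega\chi\,\omega\ge-\tfrac12\|\hat y\|_J^2.\tag{3.1}$$

To estimate $\hat y$, take $T_j$ from Lemma A.2 and put
$$w:=\hat u-\delta u+T_j\delta u,\qquad m_j:=\Big(\int_{A_j}e\Big)^{1/2}+C_NR\,\mathcal E^{1/2}.$$
By (2.1),
$$\mathbb C^{-1}(\hat\sigma-\chi\,\delta\sigma)=\varepsilon(w)+\big[(1-\chi)\varepsilon(\delta u)-\varepsilon(T_j\delta u)\big],$$
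$$(\hat\sigma-\chi\,\delta\sigma,\varepsilon(w))=((1-\chi)\delta\sigma,\varepsilon(w)).$$
We use Lemma A.2 with $\kappa=1-\chi$ together with (2.14). The bracket has norm at most $Cm_j$, and the last scalar product is bounded by $Cm_j\|\varepsilon(w)\|$. Hence $\|\varepsilon(w)\|\le Cm_j$. Since $\|T_j\delta u\|\le Cm_j$ and $\hat{\mathcal L}-\chi\,\delta\mathcal L=-(\hat\sigma-\chi\,\delta\sigma)^D$, it follows that
$$\|\hat u-\delta u\|+\|\hat\sigma-\chi\,\delta\sigma\|+\|\hat{\mathcal L}-\chi\,\delta\mathcal L\|\le Cm_j.$$
By (2.14), $\|\chi\,\delta\mathcal L\|^2\le C\mathcal E$. For $C_NR\le1$, we conclude
$$\|\hat y\|_J^2\le\|\delta u\|^2+\alpha\|\delta\ell\|^2+\int_\Omega\chi\big(\beta|\delta\sigma|^2+\nu|\delta\mathcal L|^2\big)+Cm_j\mathcal E^{1/2}.$$

*Step 3: Conclusion.* Insert this bound into (3.1) and average over $t$ and $j$. The mean of $\chi$ is $1-\varphi$, and the mean of $m_j$ is at most $(N^{-1/2}+C_NR)\mathcal E^{1/2}$. Since $\Phi=\frac\nu2|\delta\mathcal L|^2$ outside $B_R$, the identity (2.13) for the new targets gives
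$$J(y)-J^*\ge\tfrac\lambda2\big(\|\delta u\|^2+\alpha\|\delta\ell\|^2\big)+\int_\Omega\psi_\lambda\Phi-\big(CN^{-1/2}+C_NR\big)\mathcal E.$$
By Lemma 2.10, the right-hand side is positive for every feasible $y$ once $N$ is large and $R$ is small. In view of (2.12), the infimum is not attained. Since $\lambda$ is arbitrarily small, density follows. $\square$

*Remark 3.5.* The set of tuples without a global minimizer has no interior point. Indeed, for $\beta>0$, (P) asks for a nearest point in a closed subset of a Hilbert space. By Stechkin's theorem [13], the points that have a nearest point form a residual set. Thus solvable and unsolvable problems are both dense.

## 4. Conclusion

For tracking problems with scalar hardening, the pre-strain control that yields strong stationarity in [4] has two further effects. In the plane, local optimality implies a pointwise minimum condition that is strictly stronger than strong stationarity. In addition, no choice of the Tikhonov parameters guarantees a solution for all targets. For $d=2$ and $\beta\ge\nu$, a strongly stationary point may even belong to a problem with no local minimizer at all.

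We leave open whether local minimizers can be excluded in three dimensions, or for $\beta<\nu$ beyond the range of Remark 3.2. In three dimensions, the obstacle is that the plastic strain of a local minimizer need not differ from the two phases by shears.

## Appendix A. Auxiliary Results

**Lemma A.1.** *Let $a\in\mathcal P$ be a shear a.e., and let $\theta\in L^\infty(\Omega;[0,1])$. There are characteristic functions $\chi_j\rightharpoonup^*\theta$ in $L^\infty(\Omega)$ and fields $v_j\in H_0^1(\Omega;\mathbb R^d)$ with*
$$\|v_j\|+\|\varepsilon(v_j)-(\chi_j-\theta)a\|\to0.$$

*Proof.* First let $(a,\theta)$ be constant on each of finitely many disjoint cubes in $\Omega$ and zero elsewhere. On such a cube $D$, write $a=\xi\odot\eta$ with $|\xi|=1$. Let $h$ be the $1$-periodic extension of $\mathbf 1_{[0,\theta)}$, and let $H$ be a periodic primitive of $h-\theta$. Then
$$\chi_j(x):=h(j\xi\cdot x),\qquad v_j(x):=\min\{1,\sqrt j\operatorname{dist}(x,\partial D)\}\,j^{-1}H(j\xi\cdot x)\,\eta,$$
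extended by zero outside the cubes, have the required properties.

In general, approximate $(a,\theta)$ in $L^2$ by step functions $(a_m,\theta_m)$. Replacing each value by a nearest pair of a shear and a number in $[0,1]$ at most doubles the error. For every characteristic function $\chi$,
$$\|(\chi-\theta)a-(\chi-\theta_m)a_m\|\le\|a-a_m\|+\|(\theta-\theta_m)a\|\to0.$$
A diagonal argument finishes the proof. $\square$

**Lemma A.2.** *Let* (2.11) *hold and $0\le j<N$. For every $v\in\mathcal V$, there is $T_jv\in H_0^1(\Omega;\mathbb R^d)$ with the following properties. If $\kappa:\Omega\to[0,1]$ is measurable and equals $\varphi_j$ outside $A_j$, then*
$$\|\varepsilon(T_jv)-\kappa\varepsilon(v)\|\le C\|\varepsilon(v)\|_{A_j},\qquad\|T_jv\|\le C_NR\|Q\varepsilon(v)\|.$$
*Moreover, for all $\delta y\in\mathcal Y$,*
$$|(\kappa\,\delta\sigma,\varepsilon(v))|\le C\|\delta\sigma\|_{A_j}\|\varepsilon(v)\|_{A_j}+C_NR\|\delta\ell\|\,\|Q\varepsilon(v)\|.$$

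*Proof.* By Korn's inequality and scaling, there is an infinitesimal rigid motion $z$ with $\|v-z\|_{A_j}\le C2^jR\|\varepsilon(v)\|_{A_j}$. Put $T_jv:=\varphi_j(v-z)$. The field $\varepsilon(T_jv)-\kappa\varepsilon(v)$ vanishes outside $A_j$ and obeys the first bound.

Since $Q=\mathrm{id}$ on $A_j$, we also have $\|Q\varepsilon(T_jv)\|\le C\|Q\varepsilon(v)\|$. The second bound then follows from (2.11) with $L=2^N$ by scaling. The third follows from the first two and $(\delta\sigma,\varepsilon(T_jv))=(\delta\ell,T_jv)$. $\square$
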